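# CONDITIONAL INDEPENDENCE FROM FEWER THAN FOUR REPLICATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional distance covariance is built from four observations that share a value of the conditioning variable. Twin studies, short panels and sparsely sampled covariates often supply only two or three. We study what is lost when bounded vectors $X$ and $Y$ are observed in $n$ clusters, each consisting of $m$ replicates that are i.i.d. given an arbitrary latent $Z$. Alternatives are measured by a kernel distance from the law of a cluster to the laws that conditional independence can produce. For every fixed $m\ge2$ the optimal separation rate is $n^{-1/2}$, in all dimensions. For $m\ge4$, conditional distance covariance attains $n^{-1/4}$ in polynomial time. For $m=2$ or $3$, we prove that a polynomial-time test attains a polynomial rate if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$, even for scalar variables with smooth conditional densities. Under the randomized exponential time hypothesis, the best polynomial-time rate lies between two negative powers of $\log n$. The proof embeds the separability problem of quantum information in the testing problem.

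A gap also occurs for i.i.d. data with an observed $Z$, uniform on $[0,1]^r$, and $L$-Lipschitz conditional laws. Against alternatives whose two-replicate distance is at least $L^{-\eta}$, with $\eta>0$ small, the required sample size is $L^{r/2+O(\eta)}$. For polynomial-time tests it is $L^{3r/4+O(\eta)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and a binned conditional distance covariance attains this size.

**Keywords**

Conditional distance covariance; Conditional independence test; Latent confounder; Separable state; Statistical–computational gap

## 1. INTRODUCTION

Many questions in genetics and causal inference ask whether $X$ and $Y$ remain dependent once a third variable $Z$ is held fixed. Without a model, the evidence must come from observations that have the same, or nearly the same, value of $Z$. When $Z$ is continuous and the conditional laws are unrestricted, no valid test has power above its level (Shah and Peters, 2020). Boeken et al. (2026) and Sutherland (2026) give further impossibility results.

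Wang et al. (2015) extended the distance covariance of Székely et al. (2007) to a measure that vanishes exactly under conditional independence. Its square is the expectation of a simple function of *four* observations with a common value of $Z$. Their test finds such quadruples by kernel smoothing, and they note that its power falls quickly as the dimensions grow. In a sparse design, close pairs appear long before close quadruples do. In a twin study, where $Z$ is everything that the twins share, quadruples never appear. It is therefore natural to ask what can be done with fewer than four observations.

The closest earlier work is that of Canonne et al. (2018). For discrete variables they used a statistic of degree four within strata, and they constructed alternatives that match a null distribution up to the third moment. Neykov et al. (2021) developed this approach for continuous $Z$. Thus *some* alternatives are known to need four observations. This leaves open which alternatives need fewer, and whether they can be detected in practice. The usual tool for small strata is to permute within them (Kim et al., 2022; Chen et al., 2026), but we will see that it misses alternatives that pairs can reveal.

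We show that four is a computational threshold. With two or three replicates, one test detects every detectable alternative at the parametric rate. However, no polynomial-time test has any polynomial rate unless all problems in NP have efficient randomized algorithms. A fourth replicate removes the obstacle. For ordinary i.i.d. data in the setting of Section 5, this gives matching upper and lower exponents for polynomial-time tests.

The lower bounds rest on the hardness of deciding whether a bipartite state is separable (Gurvits, 2003; Gharibian, 2010). Bădescu and O'Donnell (2019) used an analogy between separable states and mixtures of i.i.d. pairs to study sample complexity. Our problem carries the promise that the replicates really are conditionally i.i.d., and this promise is what makes four replicates easy. The main construction shows that with three replicates the promise still leaves room for the whole separability problem. Computational limits in testing are often derived from average-case conjectures (Berthet and Rigollet, 2013). Ours use worst-case assumptions, as do the results of Zhang et al. (2014) for regression and Blanc et al. (2025) for learning.

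Section 2 defines the part of conditional dependence that is visible from $m$ replicates and relates it to separability. Section 3 gives sample versions. Section 4 contains the main theorem, and Section 5 treats an observed conditioning variable. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. VISIBLE CONDITIONAL DEPENDENCE

### 2.1 Definition

Let $X$ and $Y$ take values in the closed unit balls of $\mathbb R^p$ and $\mathbb R^q$. Unbounded vectors can first be transformed by $x\mapsto x/(1+|x|)$, which does not affect conditional independence. The variable $Z$ is arbitrary.

Write $P_Z$ for the conditional law of $(X,Y)$. We call the distribution $\pi$ of the random measure $P_Z$ the *profile*. A profile is *null* if it is concentrated on product laws, that is, if $X\perp Y\mid Z$. A *cluster* consists of $m$ pairs $(X_j,Y_j)$ that are i.i.d. given $Z$. Its law is

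$$Q_m(\pi)=\int P^{\otimes m}\,d\pi(P).$$

Let $\mathcal D(X,Y|Z)$ be the conditional distance covariance (CDCov), and put $\mathcal S(\pi)=E\,\mathcal D^2(X,Y|Z)$. For a cluster of size at least four, define

$$H=\tfrac14\big(|X_1-X_2|+|X_3-X_4|-|X_1-X_3|-|X_2-X_4|\big)\big(|Y_1-Y_2|+|Y_3-Y_4|-|Y_1-Y_3|-|Y_2-Y_4|\big).$$

Then $|H|\le4$. Lemma 1 and Theorem 1(i) of Wang et al. (2015) give

$$E(H\mid Z)=\mathcal D^2(X,Y|Z),\qquad \mathcal S(\pi)=0\iff\pi\text{ is null}.\tag{1}$$

We compare cluster laws through the same distances. The kernel

$$\kappa(x,x')=\tfrac14\,(2+|x|+|x'|-|x-x'|)$$

is positive definite (Lyons, 2013; Sejdinovic et al., 2013). For a finite signed measure $Q$ on clusters, define the norm $\|Q\|$ by

$$\|Q\|^2=\iint\prod_{j=1}^m\kappa(x_j,x_j')\,\kappa(y_j,y_j')\,dQ\,dQ .$$

Let $\mathcal N_m=\{Q_m(\pi_0):\pi_0\text{ is null}\}$.

**Definition 1 (Visible conditional dependence).** The conditional dependence visible from $m$ replicates is

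$$\Delta_m(\pi)=\min_{Q\in\mathcal N_m}\|Q_m(\pi)-Q\|.$$

**Definition 2 (Replicate number).** For a non-null profile, $m^*(\pi)$ is the least $m$ with $\Delta_m(\pi)>0$.

**A Working Example.** Let $X,Y\in\{-1,1\}$ and

$$P_Z(x,y)=\tfrac14(1+ax+by+cxy),$$

where $(a,b,c)$ depends on $Z$. Conditional independence means $c=ab$. The law $Q_m$ is determined by the moments of $(a,b,c)$ up to order $m$. Let $s,s',s''$ be independent random signs, and let $\delta=1/4$.

1. Take $(a,b,c)=(0,0,s)$, so that the latent variable switches the sign of the association. Every null profile satisfies
$$E[X_1X_2(1-Y_1Y_2)]=E[a^2(1-b^2)]\ge0 .$$
Here the left side is $-1$, so $m^*=2$. Yet $Q_2$ is unchanged by swapping $Y_1$ and $Y_2$. No test calibrated by permutation within pairs has power above its level.

2. Take $(a,b,c)=(\delta s,\delta s',\delta^2s'')$. The first two moments agree with those of the null profile $(\delta s,\delta s',\delta^2ss')$. Null profiles have $E(abc)=E(c^2)$, which fails here. Hence $m^*=3$.

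3. Take $(a,b,c)=(\delta s,\delta s',\delta^2ss'B)$, where $B$ is an independent Bernoulli$(1/2)$ variable. The nonzero moments of orders one to three are $Ea^2=Eb^2=\delta^2$ and $Ec^2=E(abc)=\delta^4/2$. They are matched by the null profile with $a=\delta s(1+s''/\sqrt2)^{1/2}$ and $b=\delta s'(1-s''/\sqrt2)^{1/2}$. By (1), $m^*=4$.

### 2.2 Properties of visible conditional dependence

**Theorem 1 (Basic properties).** For every profile $\pi$:

- **i.** $\Delta_1=0$, $\ \Delta_m\le2\Delta_{m+1}$, and $\Delta_m\le(m/4)\,\mathcal S^{1/2}$.
- **ii.** If $\Delta_m(\pi)=0$, every level-$\alpha$ test based on i.i.d. clusters of size $m$ has power at most $\alpha$ at $\pi$.
- **iii.** $\Delta_4(\pi)=0$ if and only if $\pi$ is null. The possible replicate numbers are exactly $2$, $3$ and $4$.

Part (ii) explains why alternatives are measured by $\Delta_m$. For $m\le3$, a positive value of $\mathcal S$ need not leave any trace in the data. Part (iii) combines (1) with moment matching of the kind used by Canonne et al. (2018).

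We next show how complicated the condition $\Delta_m=0$ is for $m\le3$. Call a real $d^2\times d^2$ matrix $\rho=(\rho_{ij,kl})$ *bisymmetric* if it is symmetric in $i,k$ and, separately, in $j,l$. A *state* is a bisymmetric positive semidefinite matrix of trace one. Its marginals are

$$\rho^X_{ik}=\sum_j\rho_{ij,kj},\qquad \rho^Y_{jl}=\sum_i\rho_{ij,il}.$$

The *separable* states form the set

$$\mathrm{Sep}=\operatorname{conv}\{aa^\top\otimes bb^\top:\ a,b\in\mathbb R^d,\ |a|=|b|=1\}.$$

Distances between matrices are in the Frobenius norm. Let $\mathcal A=\{\pm j/d:1\le j\le d\}$, and define $f(\pm j/d)=\pm e_j$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

**Theorem 2 (Embedding of states).** Let $d\ge2$, and let $\rho$ be a state with $\rho^X,\rho^Y\succeq\tau I$, where $\tau>0$. Put $\delta=\tau/3$. There is a non-null profile $\pi_\rho$, with scalar $X,Y\in\mathcal A$, that has the following properties.

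- **i.** For $m\in\{2,3\}$, the probability mass function of $Q_m(\pi_\rho)$ is $(2d)^{-2m}$ times
$$\begin{aligned}1&+\delta^2\sum_{i<k}f(x_i)^\top\rho^Xf(x_k)+\delta^2\sum_{j<l}f(y_j)^\top\rho^Yf(y_l)\\&+\delta^4\sum_{i<k}\sum_{j<l}\{f(x_i)\otimes f(y_j)\}^\top\rho\,\{f(x_k)\otimes f(y_l)\},\end{aligned}\tag{2}$$
where the indices run from $1$ to $m$.
- **ii.** If $\rho$ is separable, then $\Delta_2(\pi_\rho)=\Delta_3(\pi_\rho)=0$.
- **iii.** In all cases,
$$\Delta_2(\pi_\rho)\ge\frac{\tau^4}{2\cdot3^8d^9}\operatorname{dist}(\rho,\mathrm{Sep}).$$

Thus $m^*(\pi_\rho)$ is $4$ when $\rho$ is separable and $2$ otherwise. Formula (2) lets us simulate clusters without knowing which case holds.

The law (2) is also invariant under permutations of the $y_j$ alone, so tests that permute within clusters are powerless against the whole family. Such tests play the role of the partial transpose criterion of Peres (1996). The four-point identity (1) plays the role of the product test of Harrow and Montanaro (2013).

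## 3. SAMPLE MEASURES

Suppose that we observe $n$ i.i.d. clusters of a fixed size $m$, with empirical law $\hat Q_n$. Define

$$T_n=\min_{Q\in\mathcal N_m}\|\hat Q_n-Q\|.$$

For $m\ge4$, let $\mathcal S_n$ be the average of $H$ over the clusters. This is the sample CDCov for replicated data.

We call a procedure *efficient* if it is a randomized algorithm that reads binary digits of the data on request and stops in time polynomial in $n$, $p$ and $q$. As usual, BPP is the class of problems solvable in randomized polynomial time with bounded error.

**Theorem 3 (Accuracy of the sample measures).** The following bounds hold for all profiles and all dimensions, with an absolute constant $C$.

- **i.** $E(T_n-\Delta_m)^2\le1/n$. For $m\ge4$, $E(\mathcal S_n-\mathcal S)^2\le16/n$.
- **ii.** For $m\in\{2,3\}$, there is an efficient statistic $\tilde T_n$ with $E(\tilde T_n-\Delta_m)^2\le C(\log n)^{-2/9}$.
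- **iii.** If $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound in (ii) can be replaced by $C/n$.

By Theorem 1(i), $(4/m)\{T_n-(\alpha n)^{-1/2}\}$ is a $1-\alpha$ lower confidence bound for $\mathcal S^{1/2}$. It is available from pairs and requires no assumption on $Z$.

## 4. CONDITIONAL INDEPENDENCE TESTS WITH REPLICATES

### 4.1 The hypothesis

We test $X\perp Y\mid Z$ from $n$ clusters of size $m$, without observing $Z$. Fix $\alpha\in(0,1/2)$. A sequence of tests has *separation* $\varepsilon_n$ if, for all large $n$, it rejects with probability at most $\alpha$ at every null profile, and with probability at least $1-\alpha$ whenever $\Delta_m\ge\varepsilon_n$. Constants in this section may depend on $m$ and $\alpha$, but not on $p$ or $q$.

### 4.2 The statistical rate

**Theorem 4 (Optimal separation).** Let $m\ge2$. The test that rejects when $T_n>(\alpha n)^{-1/2}$ has level $\alpha$ for every $n$, and it has separation $3(\alpha n)^{-1/2}$. For some $c>0$, no test has separation $cn^{-1/2}$.

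Together with Theorem 1(ii), this gives a dichotomy. Either no valid test has power above its level at $\pi$, or the test based on $T_n$ is consistent at $\pi$. The rate is the same for all $m\ge2$.

### 4.3 The computational threshold

The randomized exponential time hypothesis (rETH) asserts that no bounded-error randomized algorithm solves 3-SAT with $N$ variables in time $2^{o(N)}$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Theorem 5 (The threshold at four).**

- **i.** For $m\ge4$, an efficient test based on $\mathcal S_n$ has separation $O(n^{-1/4})$.
- **ii.** For each $m\in\{2,3\}$, the following statements are equivalent.
  - (a) Some efficient test has separation $O(n^{-1/2})$ in all dimensions.
  - (b) For $p=q=1$ and some $\eta>0$, some efficient test has separation $n^{-\eta}$.
  - (c) $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **iii.** For $m\in\{2,3\}$, an efficient test has separation $O\{(\log n)^{-1/9}\}$. Under rETH, there is an absolute constant $K$ such that no efficient test has separation $(\log n)^{-K}$, even for $p=q=1$.

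In terms of sample size, $O(\varepsilon^{-2})$ pairs or triples contain enough information to detect all dependence of visible size $\varepsilon$. Under rETH, no efficient test can guarantee this with $\exp(\varepsilon^{-1/K})$ of them. With quadruples, CDCov needs only $O(\varepsilon^{-4})$ clusters. Smoothness in $x$ and $y$ does not remove the obstacle.

**Corollary 1.** Fix an integer $k\ge1$. Restrict both hypotheses to profiles whose conditional laws have densities on $[-1,1]^2$ with all partial derivatives of order at most $k$ bounded by one. Then (b) still implies (c), and the lower bound in Theorem 5(iii) still holds, with $K$ depending on $k$.

## 5. TESTS WITH AN OBSERVED CONDITIONING VARIABLE

We now observe $n$ i.i.d. triples $(X_i,Y_i,Z_i)$, with $p$ and $q$ fixed. Replicates arise only when values of $Z$ coincide or nearly coincide.

### 5.1 Many strata

Let $Z$ be uniform on $M$ values, and let the $M$ conditional laws be drawn independently from a fixed non-null profile $\pi$. Power is averaged over this draw. A test must have level $\alpha$ at every fixed conditionally independent law.

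**Theorem 6 (Three sample complexities).** Let $m=m^*(\pi)$ and $M\to\infty$. If $n/M^{1-1/m}\to0$, every level-$\alpha$ test has power at most $\alpha+o(1)$. There is a level-$\alpha$ test, not depending on $\pi$, whose power tends to one whenever $n/M^{1-1/m}\to\infty$.

The required sample size is therefore $M^{1/2}$, $M^{2/3}$ or $M^{3/4}$, and the working example realizes all three. The proof uses the familiar link between coincidences and moments; see Valiant (2011).

### 5.2 A continuous conditioning variable

For an integer $L$, let $\mathcal P_L$ contain the laws for which $Z$ is uniform on $[0,1]^r$ and

$$\sup_A|P_z(A)-P_{z'}(A)|\le L|z-z'|_\infty .$$

We fix $r$ and let $L\to\infty$. There are about $L^r$ neighborhoods on which the conditional law can change freely, and the sample sizes of interest leave most of them empty.

Fix $\eta\in(0,1/6)$. A test using $n=\lceil L^\beta\rceil$ observations *succeeds* if, for all large $L$, it has level $\alpha$ on the conditionally independent laws in $\mathcal P_L$ and power at least $1-\alpha$ on those with $\Delta_2\ge L^{-\eta}$. An efficient test may now take time polynomial in $n$ and $L$.

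**Theorem 7 (Statistical and computational exponents).**

- **i.** Some test succeeds if $\beta>r/2+(r/2+1)\eta$. No test succeeds if $\beta<r/2$.
- **ii.** An efficient test based on CDCov within bins succeeds if $\beta>3r/4+(3r/4+1)\eta$.
- **iii.** Let $p=q=1$ and $r/2+(r/2+1)\eta<\beta<3r/4$. An efficient test succeeds if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.

The interval in (iii) is nonempty. For these alternatives, close pairs contain enough information well before the first close quadruple appears. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient test must nevertheless wait for the quadruples, and the exponent attained by CDCov is optimal among efficient tests up to $O(\eta)$.

## 6. DISCUSSION

The four observations in the kernel of Wang et al. (2015) are the fewest that identify conditional independence. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they are also the fewest, among designs with replication, from which all visible dependence can be detected efficiently at a polynomial rate.

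The computational lower bounds concern the worst case. Particular alternatives, such as the first one in the working example, can be detected from pairs by simple moment inequalities. Such inequalities may be a useful supplement to permutation tests in twin studies. Theorem 5 limits what any efficient collection of them can guarantee.

Several questions remain. The two powers of $\log n$ in Theorem 5(iii) do not match. We do not know whether $n^{-1/4}$ is the best efficient rate in $\Delta_m$ for $m\ge4$. Section 5 assumes a uniform design. Under other designs, coincidences favor regions of high density, and the profile would have to be weighted accordingly.

## APPENDIX A. TECHNICAL DETAILS

We first record the hardness result that we need. A *$\gamma$-separability query* presents a rational bisymmetric matrix $\rho$ of trace one. The answer must be "yes" if $\rho\in\mathrm{Sep}$ and "no" if $\operatorname{dist}(\rho,\mathrm{Sep})>\gamma$. Otherwise either answer is allowed. The next lemma is a real version of the theorems of Gurvits (2003) and Gharibian (2010); see also Ling et al. (2009). We include a proof for this setting.

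**Lemma 1.** There is an absolute integer $K_1$ such that a randomized polynomial-time algorithm, making $d^{-K_1}$-separability queries, finds the clique number $\omega$ of any graph on $d\ge2$ vertices with probability at least $0.9$.

*Proof.*

*Step 1: a linear objective.* Let $A$ be the adjacency matrix, and put $\ell(\rho)=\sum_{i,k}A_{ik}\rho_{ii,kk}$. Motzkin and Straus (1965) proved that the maximum of $z^\top Az$ over probability vectors is $v=1-1/\omega$. We have

$$\ell(aa^\top\otimes bb^\top)=\sum_{i,k}A_{ik}(a_ib_i)(a_kb_k),$$

and $\sum_i|a_ib_i|\le1$ for unit vectors. Hence $\max_{\mathrm{Sep}}\ell=v$, attained at $a_i=b_i=\sqrt{z_i}$. Also $\ell(I)=0$.

*Step 2: the geometry.* The set $\mathcal K=\mathrm{Sep}-I/d^2$ lies in the unit ball of the space of traceless bisymmetric matrices. Identify this space isometrically with $\mathbb R^\nu$, where $\nu\le d^4$.

We claim that $\mathcal K$ contains the ball of radius $d^{-4}$. Expand a point of that ball as $u=\sum u_{ij}B_i\otimes B_j$, where the $B_i$ form an orthonormal basis of the symmetric matrices. Then $\sum|u_{ij}|\le d^2|u|\le d^{-2}$. Since $I\pm B_i\succeq0$, the matrices

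$$I\otimes I\pm B_i\otimes B_j=\tfrac12\{(I+B_i)\otimes(I\pm B_j)+(I-B_i)\otimes(I\mp B_j)\}$$

lie in the cone generated by $\mathrm{Sep}$. So does $I/d^2+u$, which is a nonnegative combination of these matrices and $I$. It has trace one, which proves the claim.

The gauge $g(u)=\inf\{s>0:u/s\in\mathcal K\}$ is therefore convex and $d^4$-Lipschitz. Define

$$\Psi(u)=-\ell(u)+\max\{g(u)-1,0\}.$$

This function is convex and $\Lambda$-Lipschitz, with $\Lambda=2d^4$. Since $\ell\le vg$ and $0\le v\le1$, its minimum is $-v$, attained in $\mathcal K$.

*Step 3: evaluating $\Psi$.* For a rational matrix $u$ with $|u|\le3$, and a rational $\zeta\in(0,1)$, query $I/d^2+u/s$ for $s=\zeta,2\zeta,\dots$. The first "yes" occurs at some $s\le g(u)+\zeta\le4d^4$, and it implies $g(u)\le s(1+d^4\gamma)$. Thus $|s-g(u)|\le\zeta$ when $\gamma\le\zeta/(4d^8)$. Other points can first be rounded, because $\Psi$ is Lipschitz. Hence $\Psi$ can be evaluated on $|u|\le2$ to any inverse polynomial accuracy, with polynomially many queries and inverse polynomial $\gamma$. Write $\zeta$ for this accuracy from now on.

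*Step 4: minimizing $\Psi$.* We use smoothing as in Flaxman et al. (2005). Let $\Psi_h(u)=E\Psi(u+hU)$, where $U$ is uniform on $[-1,1]^\nu$ and $h\le\nu^{-1/2}$. Then $\Psi_h$ is convex, $|\Psi_h-\Psi|\le\Lambda h\sqrt\nu$, and

$$\partial_i\Psi_h(u)=E\{\Psi(u+hU^{i+})-\Psi(u+hU^{i-})\}/(2h),$$

where $U^{i\pm}$ is $U$ with its $i$th coordinate set to $\pm1$. Step 3 therefore supplies random gradients $G_t$ with bias at most $\sqrt\nu\,\zeta/h$ and norm at most $\Gamma=\sqrt\nu(\Lambda+\zeta/h)$.

Run $T$ steps of projected gradient descent on the unit ball, starting at zero with step size $1/(\Gamma\sqrt T)$. For a minimizer $u^*\in\mathcal K$ of $\Psi$, telescoping $|u_t-u^*|^2$ gives $T^{-1}\sum_t\langle G_t,u_t-u^*\rangle\le\Gamma/\sqrt T$. By convexity, the average iterate satisfies

$$E\Psi(\bar u)+v\le2\Lambda h\sqrt\nu+2\sqrt\nu\,\zeta/h+\Gamma/\sqrt T .$$

Choose $h$, $\zeta/h$ and $1/T$ inverse polynomial in $d$, so that this is at most $d^{-2}/50$. Arithmetic with polynomially many digits adds a negligible error. By Markov's inequality, $0\le\Psi(\bar u)+v\le d^{-2}/4$ with probability at least $0.9$. Distinct possible values of $v$ differ by more than $d^{-2}$, so one further evaluation determines $\omega$. ∎

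### A.1 Proof of Theorem 1

Write $\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle$ in a Hilbert space. Then

$$\|\Phi(x)\|\le1,\qquad\langle\Phi(x),\Phi(0)\rangle=\tfrac12,\qquad\|\Phi(x)-\Phi(x')\|^2=\tfrac12|x-x'|.\tag{A.1}$$

The quantity $\|Q\|$ is the Hilbert norm of $\int\bigotimes_j\{\Phi(x_j)\otimes\Phi(y_j)\}\,dQ$. We use the same notation for measures on any subset of the coordinates. It is multiplicative on product measures and at most one on probability measures.

We check that it is a norm. If $\int\Phi\,d\mu=0$ for a signed measure $\mu$ on the ball, then $\mu$ has total mass zero by (A.1), and $\iint|x-x'|\,d\mu\,d\mu=0$. Euclidean space has strong negative type, so $\mu=0$ (Lyons, 2013). The functions $\langle w,\Phi(\cdot)\rangle$ are thus dense in the continuous functions on the ball. Their products span a dense set of continuous functions of a cluster, so $\|Q\|=0$ implies $Q=0$.

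The set $\mathcal N_m$ is convex. It is weakly compact, being a continuous image of the set of null profiles. Hence the minimum in Definition 1 is attained, and $\Delta_m(\pi)=0$ means that $Q_m(\pi)$ is the cluster law of a null profile. This proves (ii).

For (i), every law of $(X,Y)$ is a mixture of the product laws $\delta_x\otimes\delta_y$, so $\Delta_1=0$. By (A.1), deleting one replicate amounts to contracting with $4\Phi(0)\otimes\Phi(0)$, a vector of norm $2$. This gives $\Delta_m\le2\Delta_{m+1}$.

Next let $P^0$ be the product of the marginals of $P$. The measure $P-P^0$ has zero marginals, so

$$\|P-P^0\|^2=\frac1{16}\iint|x-x'||y-y'|\,d(P-P^0)\,d(P-P^0)=\frac{\mathcal D^2(P)}{16},\tag{A.2}$$

where $\mathcal D(P)$ is the distance covariance of $P$. Telescoping gives $\|P^{\otimes m}-(P^0)^{\otimes m}\|\le m\mathcal D(P)/4$. Averaging over $\pi$ and applying Jensen's inequality completes (i).

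For (iii), if $\Delta_4(\pi)=0$, then $\mathcal S(\pi)=EH=0$ by (1), and $\pi$ is null. The converse is immediate. The working example supplies the three values. ∎

### A.2 Proof of Theorem 2

For $a,b\in\mathbb R^d$ and $c\in\mathbb R^{d\times d}$, each of norm at most $1/3$, define a law on $\mathcal A^2$ by

$$P_{a,b,c}(x,y)=(2d)^{-2}\{1+a^\top f(x)+b^\top f(y)+f(x)^\top cf(y)\}.$$

It is a product law exactly when $c=ab^\top$. Under it, $E\{f(X)f(Y)^\top\}=c/d^2$. Note that $\tau\le1/d$, because $\rho^X$ has trace one.

**Step 1: matching moments.** We construct a random triple $(a,b,c)$, with all three norms at most $1/\tau$, such that

$$E\,aa^\top=\rho^X,\qquad E\,bb^\top=\rho^Y,\qquad E\,c_{ij}c_{kl}=E\,a_ib_jc_{kl}=\rho_{ij,kl}.\tag{A.3}$$

The spectral decomposition of $\rho$ gives a random $d\times d$ matrix $G$ of norm one with $E\,G_{ij}G_{kl}=\rho_{ij,kl}$. Let $G=\sum_t\sigma_tu_tv_t^\top$ be its singular value decomposition. Then $\sigma_t\le1$ and $\sum_t\sigma_t\le\sqrt d$.

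With probability $\tau^2$, take independent random signs $\epsilon_t$ and set

$$c=G/\tau,\qquad a=\tau^{-1/2}\sum_t\epsilon_t\sqrt{\sigma_t}\,u_t,\qquad b=\tau^{-1/2}\sum_t\epsilon_t\sqrt{\sigma_t}\,v_t .$$

Here $|c|=1/\tau$ and $|a|^2=|b|^2\le\sqrt d/\tau\le\tau^{-2}$. Since $E(ab^\top\mid G)=c$, this branch contributes exactly $\rho_{ij,kl}$ to each of the last two moments in (A.3). Its contribution to $E\,aa^\top$ is

$$\Sigma=\tau E\sum_t\sigma_tu_tu_t^\top\preceq\tau I\preceq\rho^X,\qquad\operatorname{tr}\Sigma\le\tau\sqrt d<1.$$

With the remaining probability, set $c=0$. Let $a$ have constant length and second moment matrix $(\rho^X-\Sigma)/(1-\tau^2)$, which is possible by the spectral theorem. Its squared length lies in $(0,4/3]$. Choose $b$ in the same way. This establishes (A.3).

**Step 2: the cluster law.** Let $s,s'$ be further independent signs, and let $\pi_\rho$ be the law of

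$$P_{\delta sa,\ \delta s'b,\ \delta^2ss'c}.$$

On the second branch $c=0\ne ab^\top$, so the profile is non-null.

Expand a product of $m\le3$ copies of this mass function. A monomial with degrees $(i,j,k)$ in $(a,b,c)$ survives averaging over $s,s'$ only if $i,j,k$ have the same parity. Apart from the constant, the surviving degrees are

$$(2,0,0),\quad(0,2,0),\quad(0,0,2),\quad(1,1,1).$$

By (A.3), the first two give the single sums in (2). The third gives the terms of the double sum with $\{i,k\}=\{j,l\}$. By bisymmetry, the fourth gives its six remaining terms when $m=3$. This proves (i).

If $\rho$ is separable, write $\rho=E(aa^\top\otimes bb^\top)$ with random unit vectors, and put $c=ab^\top$. This triple also satisfies (A.3). The same expansion shows that (2) is the cluster law of a null profile, which proves (ii).

**Step 3: the distance.** The $2d$ increments of $\Phi$ along the grid $\mathcal A\cup\{0\}$ have squared norm $1/(2d)$. They are orthogonal to each other and to $\Phi(0)$. Define a linear map $F$ into $\mathbb R^d$ by $F\Phi(0)=0$ and $F\Phi(x)=f(x)$ for $x\in\mathcal A$, and let it vanish on the orthogonal complement of these vectors. Its squared Hilbert–Schmidt norm is at most $8d^2$, so $\|F\|\le3d$.

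Applying $F$ to all four tensor factors sends a signed measure $Q$ on clusters of size two to a $d^2\times d^2$ matrix of norm at most $(3d)^4\|Q\|$. The image of $Q_2(\pi_\rho)$ is $\delta^4\rho/d^4$. The image of $\mathcal N_2$ lies in the closed cone $\mathcal C$ generated by $\mathrm{Sep}$. Therefore

$$\operatorname{dist}(\rho,\mathcal C)\le3^8d^8\tau^{-4}\Delta_2(\pi_\rho).$$

If $\sigma\in\mathrm{Sep}$, $t\ge0$ and $|\rho-t\sigma|=e$, taking traces gives $|1-t|\le de$. Hence $|\rho-\sigma|\le(1+d)e\le2de$, and (iii) follows. ∎

### A.3 Proof of Theorem 3

We have $|T_n-\Delta_m|\le\|\hat Q_n-Q_m(\pi)\|$. The right side is the error of an average of $n$ i.i.d. Hilbert space vectors of norm at most one, so its second moment is at most $1/n$. The bound for $\mathcal S_n$ follows from (1) and $|H|\le4$. This proves (i).

For (ii) and (iii), we approximate $T_t$, computed from the first $t\le n$ clusters, by a finite search. We use Maurey's sampling argument (Pisier, 1981). Call a member of $\mathcal N_m$ *simple* if it equals

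$$t^{-1}\sum_{l=1}^t(U_l\otimes V_l)^{\otimes m},$$

where each $U_l$ and each $V_l$ is the empirical measure of $t$ points.

Given any member of $\mathcal N_m$, sample $t$ product laws from its profile. Then replace each marginal by the empirical measure of $t$ draws from it. The expected errors of these two steps are at most $t^{-1/2}$ and $2mt^{-1/2}$. Thus every member of $\mathcal N_m$ is within $(2m+1)t^{-1/2}$ of a simple one.

For simple $Q$, the value $\|\hat Q_t-Q\|$ depends on the $x$-coordinates only through the norms and mutual distances of $mt$ data points and $t^2$ candidate points. After expressing the data in an orthonormal basis of their span, we may therefore work in dimension $p'=\min(p,mt+t^2)$. Round all coordinates toward zero on a grid of mesh $1/(tp')$, and treat the $y$-coordinates in the same way. By (A.1), the objective changes by $O(t^{-1/2})$.

Each candidate is now described by $O\{t^4\log(t+1)\}$ bits, and its objective can be evaluated to accuracy $t^{-1/2}$ in polynomial time. The smallest computed value is within $O(t^{-1/2})$ of $T_t$.

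For (ii), take $t=\max\{1,\lfloor(\log n)^{2/9}\rfloor\}$ and enumerate the $n^{o(1)}$ candidates.

For (iii), take $t=n$. Whether some candidate has computed value below a given number is a question in NP. If $\mathrm{NP}\subseteq\mathrm{BPP}$, binary search on $[0,2]$ finds the minimum to the required accuracy in randomized polynomial time, with failure probability at most $1/n$. Part (i) completes both bounds. ∎

### A.4 Proof of Theorem 4

The level and power bounds follow from Theorem 3(i) and Markov's inequality.

For the lower bound, let $X,Y\in\{-1,1\}$, placed on the first coordinate axes. Take the constant conditional law $(1+txy)/4$, with $0<t<1$. Swapping $Y_1$ and $Y_2$ is an isometry that fixes every member of $\mathcal N_2$. The difference between $Q_2$ and its swapped version has mass function $t(x_1-x_2)(y_1-y_2)/16$. Its norm is a positive absolute constant times $t$, and it is at most $2\Delta_2$. By Theorem 1(i), $\Delta_m\ge c_mt$ for some $c_m>0$.

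The chi-square divergence of the full sample from the null sample with $t=0$ is $(1+t^2)^{mn}-1$. If $t$ is a small multiple of $n^{-1/2}$, the total variation distance is below $1-2\alpha$. Level $\alpha$ and power $1-\alpha$ are then incompatible. ∎

### A.5 Proof of Theorem 5 and Corollary 1

**Upper bounds.** For (i), compute $\mathcal S_n$ to accuracy $n^{-1/2}$ and reject when it exceeds $5(\alpha n)^{-1/2}$. By Theorem 3(i), the test has level $\alpha$, and it has power $1-\alpha$ when $\mathcal S>10(\alpha n)^{-1/2}$. Theorem 1(i) gives $\mathcal S\ge16\Delta_m^2/m^2$, which proves (i).

The implication (c)⇒(a) and the upper bound in (iii) follow by thresholding the statistics of Theorem 3. The implication (a)⇒(b) is immediate.

**The reduction.** Let $m\in\{2,3\}$ and $p=q=1$, and suppose that an efficient test has separation $\varepsilon_n$. We use it to answer the queries of Lemma 1, with $\gamma=d^{-K_1}$. By adding isolated vertices, we may assume that $d$ is a large power of two.

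Given a query $\rho$, check in exact arithmetic whether it is positive semidefinite, and answer "no" if it is not. Otherwise put

$$\rho'=(1-\gamma/2)\rho+(\gamma/2)I/d^2,\qquad\tau=\gamma/(2d).$$

The marginals of $\rho'$ dominate $\tau I$, and $|\rho'-\rho|\le\gamma/2$. Theorems 1(i) and 2 give two cases.

- If $\rho\in\mathrm{Sep}$, then $\rho'\in\mathrm{Sep}$, and $Q_m(\pi_{\rho'})$ is the cluster law of a null profile.
- If $\operatorname{dist}(\rho,\mathrm{Sep})>\gamma$, then, for absolute constants $c>0$ and $K_0$,
$$\min\{\Delta_2(\pi_{\rho'}),\Delta_3(\pi_{\rho'})\}\ge c\gamma^5d^{-13}\ge\varepsilon_0:=d^{-K_0}.\tag{A.4}$$

Choose a large $n$ with $\varepsilon_n\le\varepsilon_0$. Formula (2) is an explicit table of at most $(2d)^6$ rational probabilities. We can therefore simulate $n$ clusters, with negligible total variation error, in time polynomial in $n$ and $d$.

Run the test, and answer "no" if it rejects. In each of the two cases, the probability of error is bounded away from $1/2$. Repetition and majority vote make all the polynomially many answers correct with probability at least $0.9$. By Lemma 1, we find the clique number with probability at least $0.8$, in time polynomial in $n$ and $d$.

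If $\varepsilon_n=n^{-\eta}$, we may take $n$ polynomial in $d$. The clique problem is NP-complete, so (b) implies (c).

If $\varepsilon_n=(\log n)^{-4K_0}$, we may take $n=\lceil\exp(d^{1/4})\rceil$. A 3-SAT formula on $N$ variables has $O(N^3)$ distinct clauses and reduces to a clique problem with $d=O(N^3)$. It would be solved in time $\exp\{O(N^{3/4})\}$, contrary to rETH. This proves (iii).

**Smooth densities.** Put $\lambda=(4d)^{-k}$. Replace each simulated $X$ by a draw $X'$ from the density

$$\tfrac12\Big\{1+\lambda\sum_{i=1}^df_i(X)\sin(\pi ix)\Big\},\qquad-1\le x\le1.$$

Treat each $Y$ in the same way, independently. This preserves null profiles. The conditional densities become mixtures of products of such functions, so they obey the bounds in Corollary 1. Their digits can be simulated efficiently by rejection sampling, with negligible error.

We have $E\{\sin(\pi iX')\mid X\}=\lambda f_i(X)/2$. On the line, $\Phi(x)-\Phi(0)$ can be represented in $L^2[-1,1]$ as $2^{-1/2}$ times the signed indicator of the interval from $0$ to $x$. Hence the linear map $F\Phi(x)=(\sin\pi ix)_{i\le d}$ has $\|F\|^2\le2\pi^2d^3$.

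Use this map in Step 3 of Section A.2. The image of the new cluster law is $(\lambda\delta/2d)^4\rho'$. Thus (A.4) holds with a lower bound $d^{-K_0}$ whose exponent depends on $k$, and the reduction goes through. ∎

### A.6 Proof of Theorem 6

Place $n$ observations uniformly in $M$ strata, and let $N_m$ count the strata with at least $m$ observations. For $n,M\ge m\ge2$,

$$c_m\min(n^m/M^{m-1},M)\le EN_m\le n^m/M^{m-1},\qquad\operatorname{Var}N_m\le EN_m.\tag{A.5}$$

The upper bound on the mean is a union bound. For $n\le M$, the lower bound follows from

$$\binom nmM^{-m}(1-1/M)^{n-m}\ge\tfrac14\{n/(mM)\}^m,$$

and for larger $n$ it follows by monotonicity. The variance bound holds because increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983).

Let $m=m^*(\pi)$. There is a null profile $\pi_0$ with $Q_{m-1}(\pi_0)=Q_{m-1}(\pi)$. Given stratum labels with $N_m=0$, the averaged laws of the sample under $\pi$ and $\pi_0$ coincide. The power is therefore at most $\alpha+n^m/M^{m-1}$.

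For the converse, take each $k\in\{2,3,4\}$ with $N_k>0$. Compute the statistic $T$ from the first $k$ observations in each of the $N_k$ strata. Reject if, for some $k$, it exceeds $\{3/(\alpha N_k)\}^{1/2}$.

Under a fixed null law, and given the labels, these clusters are independent with laws in the convex set $\mathcal N_k$. The argument for Theorem 3(i) gives $ET^2\le1/N_k$, so the test has level $\alpha$. Under the averaged alternative, the clusters for $k=m$ are i.i.d. with law $Q_m(\pi)$. By (A.5), $N_m\to\infty$ in probability, so $T\to\Delta_m(\pi)>0$. ∎

### A.7 Proof of Theorem 7

**Step 1: the upper bounds.** Put $\varepsilon=L^{-\eta}$ and $J=\lceil24L/\varepsilon\rceil$. Divide $[0,1]^r$ into $M=J^r$ equal cubes. Let $\bar P_j$ be the average of $P_z$ over cube $j$, and let $\bar\pi$ be the uniform distribution on $\bar P_1,\dots,\bar P_M$.

For $z$ in cube $j$, we have $\|\bar P_j-P_z\|\le2L/J\le\varepsilon/12$, and the same bound holds for the marginals. Thus binning changes $\Delta_2$ by at most $\varepsilon/6$. By (A.2), it changes the distance covariance at each $z$ by at most $\varepsilon$. With Theorem 1(i), we obtain

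$$\begin{array}{lll}\text{under the null:}&\Delta_2(\bar\pi)\le\varepsilon/6,&\mathcal S(\bar\pi)\le\varepsilon^2;\\[2pt] \text{under the alternative:}&\Delta_2(\bar\pi)\ge5\varepsilon/6,&\mathcal S(\bar\pi)\ge25\varepsilon^2/9.\end{array}$$

Form a cluster from the first $m$ observations in each cube that has at least $m$. Given $N_m$, these cubes are a simple random sample without replacement. The cross terms in the variance of a sample mean are then nonpositive, also in a Hilbert space. Hence Theorem 3(i) applies to $\bar\pi$, with $N_m$ in place of $n$.

We have $M\asymp L^{r(1+\eta)}$, which is of larger order than $\varepsilon^{-4}$. Under the condition in (i), (A.5) gives $N_2\varepsilon^2\to\infty$ in probability, so rejecting when $T_{N_2}>\varepsilon/2$ succeeds. By Section A.3, this test can be made efficient if $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the condition in (ii), $N_4\varepsilon^4\to\infty$ in probability, so rejecting when $\mathcal S_{N_4}>2\varepsilon^2$ succeeds.

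**Step 2: placing a profile in $\mathcal P_L$.** Let $\pi$ be a profile on $\mathcal A^2$, and let $0<w<1/2$. Now put $J=\lfloor Lw/2\rfloor$ and $M=J^r$. Assign independent draws $P_1,\dots,P_M$ from $\pi$ to the cubes. For $z$ in cube $j$, set

$$\psi(z)=\min\{1,\ (J/w)\operatorname{dist}_\infty(z,\text{boundary of cube }j)\}.$$

Given $Z=z$, draw $(X,Y)$ from $P_j$. Then, independently for $X$ and $Y$, replace the value by a uniform element of $\mathcal A$ with probability $1-\psi(z)$. The resulting random law has four properties.

1. It belongs to $\mathcal P_L$. Within a cube, the total variation distance is at most $2|\psi(z)-\psi(z')|\le L|z-z'|_\infty$. On all cube boundaries, the conditional law is uniform on $\mathcal A^2$.

2. It is conditionally independent if $\pi$ is null.

3. Its value of $\Delta_2$ is at least $\Delta_2(\pi)-4rw-R$, where $R=\|M^{-1}\sum_jP_j^{\otimes2}-Q_2(\pi)\|$ and $ER^2\le1/M$. Indeed, $\psi<1$ on a fraction at most $2rw$ of each cube.

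4. Suppose that no cube receives more than $m$ observations. The sample, averaged over $P_1,\dots,P_M$, can then be generated from $Q_m(\pi)$ alone. Draw one cluster for each occupied cube, keep as many replicates as needed, and apply the replacements. By (A.5), the exceptional event has probability at most $n^{m+1}/M^m$.

**Step 3: the lower bounds.** If $\beta<r/2$, take the first profile of the working example, with $\mathcal A=\{-1,1\}$, and a small fixed $w$. It has the same $Q_1$ as the constant uniform law, and $n^2/M\to0$. By properties 1–4, a level-$\alpha$ test has average power at most $\alpha+o(1)$ against laws that belong to the alternative with probability tending to one. This completes (i).

Finally, suppose that an efficient test succeeds with $\beta<3r/4$ and $p=q=1$. Given a separability query, form $\rho'$ and $\varepsilon_0=d^{-K_0}$ as in Section A.5. Choose an integer $\xi$ so large that

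$$\xi\eta>1,\qquad r(\xi-1)>2,\qquad4\beta<3r(1-1/\xi).$$

Set $w=\varepsilon_0/(16r)$ and $L=\lceil\varepsilon_0^{-\xi}\rceil$. Then $M\asymp L^{r(1-1/\xi)}$, and as $d\to\infty$,

$$L^{-\eta}/\varepsilon_0\to0,\qquad M\varepsilon_0^2\to\infty,\qquad n^4/M^3\to0 .$$

Both $L$ and $n$ are polynomial in $d$. By property 4 with $m=3$, formula (2) lets us simulate the sample in polynomial time, with total variation error $o(1)$. The digits of $Z$ are generated as they are requested.

If $\rho\in\mathrm{Sep}$, the simulated law is within $o(1)$ of a mixture of null sample laws from $\mathcal P_L$. The test then rejects with probability at most $\alpha+o(1)$.

If $\operatorname{dist}(\rho,\mathrm{Sep})>\gamma$, then (A.4) and property 3 give $\Delta_2\ge\varepsilon_0/2\ge L^{-\eta}$ with probability tending to one. The test then rejects with probability at least $1-\alpha-o(1)$.

These bounds are uniform over the queries. Repetition and Lemma 1 give $\mathrm{NP}\subseteq\mathrm{BPP}$, which completes (iii). ∎
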